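\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\def\Pr{\mathop{\mathrm{I\!P}}\nolimits}
\def\Bin{\mathrm{Bin}}
\def\Fhat{\widehat{F}_n}
\def\V{\mathbb{V}}
\def\D{\mathbb{D}}
\def\Q{\mathbb{Q}}
\def\CC{\mathcal{C}_0}
\def\LL{\mathcal{L}}
\def\W{\boldsymbol{W}}
\def\U{\boldsymbol{U}}
\def\Nn{\boldsymbol{N}_{\!n}}

\begin{document}

\title{Conditional Inference on a Distribution Function\\ from Ranked Set Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ units are measured, each with a known rank within its own random group of $k$ units from an unknown distribution function $F$. Listing these ranks in the order of the measurements gives a pattern whose distribution does not involve $F$. We ask what is gained by conditioning on this pattern.

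Conditioning yields computable confidence intervals and bands for $F$ with guaranteed coverage. For every $n$, $k$ and design it identifies the narrowest possible band of Kolmogorov--Smirnov type. As $n\to\infty$, the conditional regions attain the information bound and are strictly shorter than those based on the stratified, the moment or the pointwise likelihood estimator. If the groups are drawn without replacement from a finite population of any size, a conditional bound with nominal error probability $\alpha\le 0.1$ errs with probability less than $-\log(1-\alpha)$, and this constant is sharp. The last result rests on Stanley's inequality for linear extensions of partial orders.
\end{abstract}

\section{Introduction}

A forester can often tell at a glance which of a few trees is the tallest, while measuring any one of them takes time. Ranked set sampling (RSS, McIntyre 1952) exploits this by ranking small groups and measuring one unit of prescribed rank per group. In judgement post-stratification (MacEachern et al.\ 2004) a unit is measured first and then ranked within a group. In both schemes the measurements also order the measured trees among themselves. If the tallest tree of one group turns out to be shorter than the shortest tree of another, then the first tree is probably further down in the population than its rank suggests. This paper is about the use of such information in confidence statements.

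Formally, we observe independent pairs $(X_i,R_i)$, $1\le i\le n$, with $R_i\in\{1,\ldots,k\}$ and $\Pr(X_i\le x\,|\,R_i=r)=B_r(F(x))$. Here $F$ is continuous, and $B_r$ is the distribution function with density
\[
 \beta_r(u) \ = \ k\binom{k-1}{r-1}u^{r-1}(1-u)^{k-r}
\]
on $[0,1]$. Unless stated otherwise the ranks are treated as fixed. We write $\Nn=(N_{nr})_{r=1}^k$ for their frequencies and $\Fhat$ for the empirical distribution function of the $X_i$.

D\"umbgen and Zamanzade (2020), henceforth DZ, compare three estimators of $F$. These are the stratified estimator $\Fhat^{\rm S}$ of Stokes and Sager (1988), the moment estimator $\Fhat^{\rm M}$ of Chen (2001), defined by $\sum_r N_{nr}B_r(\Fhat^{\rm M})=n\Fhat$, and the estimator $\Fhat^{\rm L}$ which maximizes for each $x$ the likelihood of the indicators $1_{[X_i\le x]}$. The last one has the smallest asymptotic variance of the three. It should be distinguished from the maximizer of the full likelihood (Kvam and Samaniego 1994), which Huang (1997) proved to be efficient in balanced designs.

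Exact confidence statements lag behind the point estimators. The intervals of Terpstra and Miller (2006), Balakrishnan and Li (2006) and DZ invert the distribution of $n\Fhat(x)$ and have the precision of $\Fhat^{\rm M}$. Refined intervals for a proportion, such as those of Frey and Zhang (2019), use only the indicators and ranks, so asymptotically they cannot improve on $\Fhat^{\rm L}$. For confidence bands DZ prefer $\Fhat^{\rm M}$, because $\Fhat^{\rm L}$ depends on a frequency matrix with exponentially many possible values. That matrix is equivalent to the \textsl{rank pattern}
\[
 \W=(W_1,\ldots,W_n), \qquad W_y:=R_i \ \text{ if } \ X_i=X_{(y)},
\]
where $X_{(1)}<\cdots<X_{(n)}$ are the ordered measurements. Our starting point is that $\W$ is ancillary. Hence one may hold it fixed, as Fisher (1934) and Pitman (1939) did with the configuration of a location sample. The distribution of such orderings has been computed by Frey (2007) and used by Frey et al.\ (2007) to test for perfect ranking. We know of no earlier use of $\W$ as a conditioning statistic for inference on $F$.

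Section~\ref{sec:exact} describes the conditional confidence regions and their computation, and it solves the minimax problem for the supremum norm in finite samples. Section~\ref{sec:asymp} contains a conditional functional limit theorem. It implies that the exact conditional regions are asymptotically as short as any valid regions can be, in balanced and unbalanced designs.

Section~\ref{sec:finite} treats sampling without replacement. DZ found their regions to be conservative in a simulation with Swiss municipalities and suggested the finite population as the cause. We confirm this asymptotically. In finite samples the nominal error probability can be exceeded, and we determine the worst case exactly for the conditional bounds: a nominal $5\%$ never becomes more than $5.13\%$. All proofs are in the appendix.

\section{Computation and exact conditional inference}
\label{sec:exact}

\paragraph{The conditional distribution.}
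Let $U_y:=F(X_{(y)})$ and $\U:=(U_y)_{y=1}^n$. We set $X_{(0)}:=-\infty$ and $X_{(n+1)}:=\infty$, so $U_0=0$ and $U_{n+1}=1$. For a pattern $w$ define $\Lambda_0:\equiv1$, $\Gamma_n:\equiv1$ and
\[
 \Lambda_y(p):=\int_0^p\beta_{w_y}(u)\Lambda_{y-1}(u)\,du, \qquad
 \Gamma_{y-1}(p):=\int_p^1\beta_{w_y}(u)\Gamma_y(u)\,du .
\]

\begin{Lemma}
\label{lem:law}
The distribution of $\W$ does not depend on $F$. Given $\W=w$, the vector $\U$ has density
\[
 f_w(u) \ = \ \Lambda_n(1)^{-1}\prod_{y=1}^n\beta_{w_y}(u_y), \qquad 0<u_1<\cdots<u_n<1 .
\]
If $F(x)=p$ and $0\le y<n$, then $\Pr(n\Fhat(x)\le y\,|\,\W=w)$ equals
\[
 G_{w,p}(y) \ := \ \Pr(U_{y+1}>p\,|\,\W=w) \ = \ \sum_{j=0}^y\frac{\Lambda_j(p)\Gamma_j(p)}{\Lambda_n(1)} .
\]
All this remains true if each new rank, and the decision to stop sampling, may depend on the previous ranks and on the relative order of the previous measurements.
\end{Lemma}

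\paragraph{Computations.}
The functions $\Lambda_y$ and $\Gamma_y$ are polynomials of degree at most $kn$. In the Bernstein basis, multiplication by $\beta_r$ shifts and rescales the coefficients, and integration forms their cumulative sums. Hence $G_{w,p}(\cdot)$ is obtained with $O(kn^2)$ arithmetic operations on nonnegative numbers. One can also simulate exactly from $f_w$: for $y=n,n-1,\ldots,1$, draw $U_y$ from the distribution function $\Lambda_y(\cdot)/\Lambda_y(U_{y+1})$ on $[0,U_{y+1}]$. Only the observed pattern is ever needed.

\paragraph{Pointwise confidence intervals.}
For $0\le y\le n$ let $a_\alpha(w,y)$ be the $\alpha$-quantile of $U_y$ and $b_\alpha(w,y)$ the $(1-\alpha)$-quantile of $U_{y+1}$, both given $\W=w$. The event $F(x)>b_\alpha(w,n\Fhat(x))$ is either empty or equal to $\{n\Fhat(x)\le y\}$, with $y$ the largest index such that $G_{w,F(x)}(y)<\alpha$. Thus
\[
 \Pr\bigl(F(x)>b_\alpha(\W,n\Fhat(x))\,\big|\,\W\bigr) \ \le \ \alpha ,
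\]
and likewise $a_\alpha(\W,n\Fhat(x))$ is a lower confidence bound. Using both with $\alpha/2$ gives a two-sided interval. These guarantees hold under the sequential designs of Lemma~\ref{lem:law}. They are also unaffected if one reports the interval only after $\W$ has passed a test of perfect ranking. The bounds of DZ result from replacing $G_{w,p}$ with its average $G_{\Nn,p}:=\Ex G_{\W,p}$.

\paragraph{Confidence bands.}
We call an estimator a \textsl{rank estimator} if it has a value $c_y=c_y(\W)$ on each interval $[X_{(y)},X_{(y+1)})$. Its distance from $F$ in supremum norm is
\[
 D(c,\U) \ := \ \max_{0\le y\le n}\max\bigl(|c_y-U_y|,|c_y-U_{y+1}|\bigr) .
\]
Examples are $\Fhat^{\rm S}$, $\Fhat^{\rm M}$, $\Fhat^{\rm L}$ and the conditional median estimator $\Fhat^{\rm C}$ with
\[
 c_y \ := \ \bigl(a_{1/2}(\W,y)+b_{1/2}(\W,y)\bigr)/2 .
\]
For this $c$ let $\kappa^{\rm C}(w,\alpha)$ be the $(1-\alpha)$-quantile of $D(c,\U)$ under $f_w$. Then the band $\Fhat^{\rm C}\pm\kappa^{\rm C}(\W,\alpha)$ has conditional level $1-\alpha$. When this quantile is simulated, $c$ is computed only once.

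The next theorem shows that by optimizing $c$ separately for each pattern one obtains a procedure which is minimax among all estimators.

\begin{Theorem}[Minimaxity in finite samples]
\label{thm:minimax}
Let $\ell:[0,1]\to[0,\infty)$ be nondecreasing and left-continuous, and put
\[
 \rho_\ell(w) \ := \ \min_{c\in[0,1]^{n+1}}\Ex\bigl(\ell(D(c,\U))\,\big|\,\W=w\bigr) .
\]
For any, possibly randomized, estimator $\widetilde F$ with values in $[0,1]$ and any $\epsilon>0$ there is a continuous $F$ such that
\[
 \Ex_F\bigl(\ell(\|\widetilde F-F\|_\infty)\,\big|\,\W=w\bigr) \ \ge \ \rho_\ell(w)-\epsilon \quad\text{for all } w .
\]
In particular, the minimax risk equals $\Ex\rho_\ell(\W)$.
\end{Theorem}

With $\ell=1_{(\kappa,1]}$ we see that the smallest constant $\kappa$ for which some band $\widetilde F\pm\kappa$ has unconditional level $1-\alpha$ for all continuous $F$ is
\[
 \kappa^*(\Nn,\alpha) \ = \ \min\Bigl\{\kappa:\ \Ex\max_c\Pr\bigl(D(c,\U)\le\kappa\,\big|\,\W\bigr)\ge1-\alpha\Bigr\} .
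\]
Since $f_w$ is log-concave, the inner probability is log-concave in $c$ by Pr\'ekopa's theorem. So finding the best center is a convex problem.

For i.i.d.\ samples, best invariant estimators go back to Aggarwal (1955), and their minimaxity to Yu and Chow (1991) and Yu and Phadia (1992). Jafari Jozani et al.\ (2014) treat integrated losses and designs with a single rank, where $\W$ is constant. Our proof follows the idea of Yu and Chow, namely to find an $F$ under which a given estimator is nearly invariant. We obtain it from Ramsey's theorem, a device familiar from complexity theory (Yao 1981).

\paragraph{Numerical example.}
Let $k=2$ and $\Nn=(1,1)$. The patterns $(1,2)$ and $(2,1)$ have probabilities $5/6$ and $1/6$, and $G_{w,p}(0)$ equals $(1-p)^3(1+3p/5)$ and $(1-p)^3(1+3p)$, respectively. If both measurements exceed $x$, the conditional upper $95\%$-bounds for $F(x)$ are $0.671$ and $0.751$. The unconditional bound is $0.691$, and its conditional error probability reaches $9.1\%$ for the pattern $(2,1)$.

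\paragraph{Unequal group sizes.}
If the groups differ in size, let $W_y$ record both rank and group size. Lemma~\ref{lem:law}, Theorem~\ref{thm:minimax} and the inequalities in Theorem~\ref{thm:finite} below then hold with the same proofs.

\section{Asymptotic behavior}
\label{sec:asymp}

Let $k\ge2$ be fixed and $\pi_{nr}:=N_{nr}/n\to\pi_r$, where $\pi_1,\pi_k>0$. In statements about $\Fhat^{\rm S}$ all $\pi_r$ are assumed to be positive. Let $\CC$ be the space of continuous functions on $[0,1]$ vanishing at $0$ and $1$, with the supremum norm.

We use the following results of DZ (Theorem~2, Corollary~4 and Theorem~5). For uniform $F$ and ${\rm Z}={\rm S},{\rm M},{\rm L}$, the process $\sqrt n(\Fhat^{\rm Z}-F)$ converges in distribution in $\ell_\infty([0,1])$ to a centered Gaussian process $\V^{\rm Z}$ with paths in $\CC$. If $K^{\rm Z}(s,t)$ is its covariance function and $K^{\rm Z}(t):=K^{\rm Z}(t,t)$, then $K^{\rm L}(t)\le\min(K^{\rm S}(t),K^{\rm M}(t))$ and
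\[
 K^{\rm M}(t)=\sum_{r=1}^k\frac{\pi_rB_r(t)(1-B_r(t))}{g(t)^2}, \qquad
 \frac1{K^{\rm L}(t)}=\sum_{r=1}^k\frac{\pi_r\beta_r(t)^2}{B_r(t)(1-B_r(t))} ,
\]
where $g:=\sum_r\pi_r\beta_r$.

\paragraph{A conditional limit theorem.}
For $h$ in the Sobolev space $H_0^1(0,1)$ let
\[
 I(h):=\int_0^1\bigl(g\,h'^2+q\,h^2\bigr)\,du, \qquad
 q(u):=\sum_{r=1}^k\pi_r\beta_r(u)\Bigl(\frac{r-1}{u^2}+\frac{k-r}{(1-u)^2}\Bigr) .
\]
This is the Fisher information per observation for the perturbation $F+\epsilon\,h\circ F$. Since $g$ is bounded away from $0$ and $u(1-u)q(u)$ is bounded, $I(h)$ is equivalent to $\int h'^2$. Let $K^{\rm C}$ be the reproducing kernel of $H^1_0(0,1)$ with squared norm $I$. Thus $K^{\rm C}$ is the Green function of
\[
 Ah \ := \ -(gh')'+qh
\]
with zero boundary values, and $K^{\rm C}(t)=\max_{h\ne0}h(t)^2/I(h)$. A centered Gaussian process $\V^{\rm C}$ with this covariance satisfies $\Ex(\V^{\rm C}(s)-\V^{\rm C}(t))^2=O(|s-t|)$, so we may take its paths in $\CC$.

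Define $t_{ny}$ by $\sum_r\pi_{nr}B_r(t_{ny})=y/(n+1)$ for $0\le y\le n+1$. The \textsl{error process} $\D_n^{\rm Z}\in\CC$ is the polygon with knots $t_{ny}$ and values
\[
 \D_n^{\rm Z}(t_{ny}) \ := \ \sqrt n\,(\Fhat^{\rm Z}-F)(X_{(y)}), \qquad 1\le y\le n .
\]

\begin{Theorem}[Conditional limit distribution]
\label{thm:clt}
The Prokhorov distance between $\LL(\D_n^{\rm C}\,|\,\W)$ and $\LL(\V^{\rm C})$ converges to zero in probability. For ${\rm Z}={\rm S},{\rm M},{\rm L}$, the difference $\D_n^{\rm Z}-\D_n^{\rm C}$ is a function of $\W$, and
\[
 (\D_n^{\rm C},\D_n^{\rm Z}-\D_n^{\rm C}) \ \to_{\LL} \ (\V^{\rm C},\mathbb{A}^{\rm Z}) ,
\]
where $\mathbb{A}^{\rm Z}$ is independent of $\V^{\rm C}$ and centered Gaussian with covariance $K^{\rm Z}-K^{\rm C}$. For all four estimators,
\begin{equation}
\label{eq:polygon}
 \sup_x\bigl|\sqrt n\,(\Fhat^{\rm Z}-F)(x)-\D_n^{\rm Z}(F(x))\bigr| \ \to_p \ 0 .
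\end{equation}
\end{Theorem}

So the error of each classical estimator has a component which can be computed from the data, and conditioning removes exactly this component.

\paragraph{Efficiency of the confidence regions.}
Let $\Phi$ be the standard Gaussian distribution function, $z_\alpha:=\Phi^{-1}(1-\alpha)$, and let $\kappa^{\rm Z}_\alpha$ be the $(1-\alpha)$-quantile of $\|\V^{\rm Z}\|_\infty$.

\begin{Theorem}[Asymptotic optimality]
\label{thm:eff}
Let $0<\alpha<1$.

\noindent\textbf{(a)} Uniformly in $x$, the bounds $a_\alpha(\W,n\Fhat(x))$ and $b_\alpha(\W,n\Fhat(x))$ equal
\[
 \Fhat^{\rm C}(x)\mp z_\alpha\sqrt{K^{\rm C}(F(x))/n}+o_p(n^{-1/2}) .
\]
Let $\tilde b_n$ be any upper confidence bounds for $F(x)$ with unconditional level $1-\alpha$ for all continuous $F$. If $0<F(x)<1$ and $\Delta>0$, then
\[
 \limsup_{n\to\infty}\Pr\bigl(\tilde b_n<F(x)+\Delta/\sqrt n\bigr) \ \le \ \Phi\Bigl(\Delta\big/\sqrt{K^{\rm C}(F(x))}-z_\alpha\Bigr) ,
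\]
and the conditional bounds attain this limit. The same holds for lower bounds.

\noindent\textbf{(b)} $\sqrt n\,\kappa^{\rm C}(\W,\alpha)\to_p\kappa_\alpha^{\rm C}$ and $\sqrt n\,\kappa^*(\Nn,\alpha)\to\kappa^{\rm C}_\alpha$.

\noindent\textbf{(c)} For ${\rm Z}={\rm S},{\rm M},{\rm L}$ and all $t\in(0,1)$,
\[
 K^{\rm C}(t)<K^{\rm Z}(t) \qquad\text{and}\qquad \kappa_\alpha^{\rm C}<\kappa_\alpha^{\rm Z} .
\]
Moreover, $\sup_{\pi,t}K^{\rm L}(t)/K^{\rm C}(t)\ge\gamma\,k/\log k$ with a universal constant $\gamma>0$.
\end{Theorem}

The effect seen in our example with $n=2$ does not vanish in large samples. The upper bound of DZ equals $\Fhat^{\rm M}(x)+z_\alpha(K^{\rm M}(p)/n)^{1/2}+o_p(n^{-1/2})$ for $p=F(x)\in(0,1)$, see their equation~(4). By Theorem~\ref{thm:clt}, its error probability given $\W$ converges in distribution to
\[
 \Phi\bigl((\sqrt{1-\theta}\,Z-z_\alpha)/\sqrt\theta\bigr), \qquad \theta:=K^{\rm C}(p)/K^{\rm M}(p)<1 ,
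\]
with $Z$ standard Gaussian.

\paragraph{Numerical example.}
In balanced designs $g\equiv1$ and $q(u)=(k-1)/(u(1-u))$. Then $K^{\rm C}(1/2)=h(1/2)/(2h'(1/2))$, where $h(u)=\sum_{j\ge1}h_ju^j$ solves $Ah=0$, that is,
\[
 h_1=1, \qquad h_{j+1}=\frac{j(j-1)+k-1}{j(j+1)}\,h_j .
\]
For $k=3$ and $t=1/2$ this gives $K^{\rm S}=K^{\rm M}\approx0.1563$, $K^{\rm L}\approx0.1556$ and $K^{\rm C}\approx0.1513$. The gain over $\Fhat^{\rm M}$ is small here, although it is seven times the gain of $\Fhat^{\rm L}$. The large ratios in part~(c) come from extremely unbalanced designs.

\section{Sampling without replacement}
\label{sec:finite}

Now let $F$ be the distribution function of a population of $M\ge nk$ units, from which $n$ disjoint groups are drawn at random. Rankings are perfect, and ties are resolved throughout by a fixed ordering of the units. For known $M$, exact intervals for quantiles were given by Deshpande et al.\ (2006). We ask what happens if one ignores $M$, as DZ do in their data example. For $k=1$ this amounts to comparing hypergeometric and binomial tails, see Uhlmann (1966).

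\paragraph{A sharp bound.}
The conditional bounds of Section~\ref{sec:exact} remain almost exactly valid.

\begin{Theorem}[Conditional bounds in finite populations]
\label{thm:finite}
Let $0<\alpha\le1/10$. For arbitrary $k$, $n$ and $M\ge nk$, any population, any pattern $w$ and any $x$,
\begin{align*}
 \Pr\bigl(F(x)>b_\alpha(\W,n\Fhat(x))\,\big|\,\W=w\bigr) \ &< \ -\log(1-\alpha) , \\
 \Pr\bigl(F(x)<a_\alpha(\W,n\Fhat(x))\,\big|\,\W=w\bigr) \ &< \ -\log(1-\alpha) .
\end{align*}
For no $k$ can the right-hand side be replaced with a smaller constant.
\end{Theorem}

Hence the nominal error probability $1-e^{-\alpha}$, for instance $4.87\%$ in place of $5\%$, guarantees level $1-\alpha$ for all population sizes at once. Conditioning is used in an essential way in the proof. A single pattern describes a partial order on the sampled units, and this makes the population rank of $X_{(y)}$ log-concave. An average over patterns need not inherit this property.

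\paragraph{Other confidence regions.}
For the unconditional bounds and for bands we have a weaker guarantee in finite samples, and an explicit correction in large ones.

\begin{Theorem}[Unconditional bounds and bands]
\label{thm:fpc}
\textbf{(a)} Let $0<\alpha\le1/2$. Under sampling without replacement, the one-sided $(1-\alpha)$-bounds of DZ have error probability at most $2\alpha$. If unequal group sizes are allowed, the factor $2$ is best possible. The bound $2\alpha$ also holds for any band with a rank estimator as its center, half-width $\kappa(\W)$ and level $1-\alpha$ for continuous $F$.

\noindent\textbf{(b)} In the setting of Section~\ref{sec:asymp}, let the population values be distinct and $n/M\to f$. Then for ${\rm Z}={\rm S},{\rm M},{\rm L},{\rm C}$, the error process of $\Fhat^{\rm Z}$ converges in distribution to a centered Gaussian process with covariance
\[
 K^{\rm Z}(s,t)-f\bigl(\min(s,t)-st\bigr) .
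\]
\end{Theorem}

By part~(b) and Anderson's inequality, all these regions are asymptotically conservative. The correction is the same for all four estimators and involves only the fraction of measured units; compare Patil et al.\ (1995) for the sample mean. In the example of DZ, $\Nn=(100,70,40)$ and $M=2289$. Part~(b) then predicts a maximal root mean squared error of $0.0262$ for $\Fhat^{\rm M}$, against $0.0280$ for an infinite population. Their simulation, with nearly perfect rankings, gave $0.0263$.

\section*{Conclusions and open problems}

The rank pattern, which makes unconditional inference with likelihood methods expensive, is a natural statistic to condition on. The resulting confidence regions are exact and asymptotically efficient, and the pointwise bounds are almost unaffected by sampling without replacement.

All results assume perfect ranking, and we make no claim of robustness against ranking errors. The range $\alpha\le1/10$ in Theorem~\ref{thm:finite} has not been optimized. We do not know the sharp analogue of that theorem for bands, or for the unconditional bounds with equal group sizes.

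\section*{Appendix}

We use the following known results. For part~(a) see Stanley (1981), and for part~(b) see Jogdeo and Samuels (1968) and MacWilliams and Sloane (1977, Chapter~10, Lemma~7).

\begin{Proposition}
\label{prop:known}
\textbf{(a)} Let $J$ be the position of a fixed element in a uniformly distributed linear extension of a finite partial order. Then $\Pr(J=j)^2\ge\Pr(J=j-1)\Pr(J=j+1)$ for all $j$.

\noindent\textbf{(b)} Let $T\sim\Bin(M,m/M)$ with an integer $m$. Then $\Pr(T\le m)\ge1/2$ and $\Pr(T\ge m)\ge1/2$. If $0<m<M$, then $\Pr(T=m)\ge(8\,\mathrm{Var}(T))^{-1/2}$.
\end{Proposition}

Any two linear extensions are connected by adjacent transpositions, so the support of $J$ is an interval. Hence its distribution function is a log-concave sequence, too. The next inequality is the analytic core of Theorem~\ref{thm:finite}; it is proved at the end.

\begin{Lemma}
\label{lem:smooth}
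Let $J\in\{1,\ldots,M\}$ have a log-concave distribution function, and let $T\sim\Bin(M,m/M)$ be independent of $J$, where $m\in\{0,\ldots,M\}$. If $0<\alpha\le1/10$ and $\Pr(J>m)\ge-\log(1-\alpha)$, then $\Pr(J>T)\ge\alpha$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:law}]
Fix the sample size, the sequence of ranks and the permutation which sorts the measurements. These determine a pattern $w$. On the corresponding event, $\U$ has the subprobability density $C\prod_y\beta_{w_y}(u_y)$, where $C$ is the product of the probabilities with which the design makes the specified decisions. This factor depends neither on $u$ nor on $F$. Summing over all such events with pattern $w$ proves the first two claims. The integral of $\prod_y\beta_{w_y}(u_y)$ over $\{u_j\le p<u_{j+1}\}$ is $\Lambda_j(p)\Gamma_j(p)$, which gives the third.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:minimax}]
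The minimum $\rho_\ell(w)$ exists because $\ell$ is lower semicontinuous, and the corresponding rank estimator has constant risk $\Ex\rho_\ell(\W)$.

For the lower bound put $\bar F(j):=\max_{i=0,\ldots,j}\widetilde F(i)$ for integers $j\ge0$. This is nondecreasing, and $|\bar F(j)-F(j)|\le\|\widetilde F-F\|_\infty$. By sufficiency we may view $\bar F$ as a randomized function of $\W$ and the $X_{(y)}$. With integers
\[
 0\le i_0<j_1<i_1<\cdots<j_n<i_n
\]
and a pattern $w$ we associate the distribution of $(\bar F(i_y))_{y=0}^n$ when $\bar F$ is applied to $w$ and independent variables $X_{(y)}$, uniform on $(j_y,j_y+1)$.

Fix an integer $M\ge n$. Partition the compact space of distributions on $[0,1]^{n+1}$ into finitely many cells of diameter at most $1/M$, in the Wasserstein distance with maximum norm as cost. Color each set of $2n+1$ integers with the list, over all $w$, of the cells containing the associated distributions. By Ramsey's theorem there are integers $h_0<\cdots<h_{2M}$ all of whose subsets of size $2n+1$ have the same color. Let $F_M$ be the uniform distribution function on $\bigcup_{j=1}^M(h_{2j-1},h_{2j-1}+1)$. Then $F_M(h_{2j})=j/M$.

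Now condition on $\W=w$. Replace $f_w$ with a density proportional to its averages on those grid cubes of side $1/M$ which lie in the simplex, and zero elsewhere. This changes the conditional risk under $F_M$ by $o(1)$ as $M\to\infty$. Now the indices $C_y:=\lceil MU_y\rceil$ are distinct, and given $C=(C_y)_{y=1}^n$, the $X_{(y)}$ are independent and uniform on their unit intervals. With $C_0:=0$ and $C_{n+1}:=M+1$ let
\[
 c_y^- \ := \ \bar F(h_{2C_y}) \ \le \ \bar F(h_{2C_{y+1}-2}) \ =: \ c_y^+ , \qquad 0\le y\le n .
\]
The conditional distributions of $c^-$ and $c^+$, given $C$, all lie in one cell. Hence $\Ex|c_y^+-c_y^-|=\Ex(c_y^+-c_y^-)\le1/M$. Also, on a suitable probability space there is a vector $c$, independent of $C$, with $\Ex\|c-c^-\|_\infty\le1/M$. Therefore
\begin{align*}
 \|\widetilde F-F_M\|_\infty \ &\ge \ \max_y\max\Bigl(\Bigl|c_y^--\frac{C_y}M\Bigr|,\Bigl|c_y^+-\frac{C_{y+1}-1}M\Bigr|\Bigr) \\
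 &= \ D(c,C/M)+o_p(1) .
\end{align*}
Any subsequential limit in distribution of $(c,C/M)$ has independent components, the second with density $f_w$. By lower semicontinuity of $\ell$, the limit inferior of the conditional risk is at least $\rho_\ell(w)$. There are only finitely many $w$, so $F=F_M$ works for large $M$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:clt}]
We may assume that $F$ is uniform. Since $\sum_r\pi_{nr}\beta_r$ is eventually bounded away from zero, both $t_{n,y+1}-t_{ny}$ and $\Fhat^{\rm M}(U_y)-t_{ny}$ are $O(1/n)$ uniformly in $y$. The process $\sqrt n(\Fhat^{\rm M}-F)$ is stochastically bounded and asymptotically equicontinuous, and it has slope $-\sqrt n$ between observations. Hence
\begin{equation}
\label{eq:grid}
 \max_y|U_y-t_{ny}|=O_p(n^{-1/2}), \qquad \max_y\,(U_{y+1}-U_y)=o_p(n^{-1/2}) .
\end{equation}
Asymptotic equicontinuity now gives \eqref{eq:polygon} and $\D_n^{\rm Z}\to_\LL\V^{\rm Z}$ for ${\rm Z}={\rm S},{\rm M},{\rm L}$. The polygon $\Q_n\in\CC$ with $\Q_n(t_{ny}):=\sqrt n(t_{ny}-U_y)$ equals $\D_n^{\rm M}+O(n^{-1/2})$, so $(\Q_n)_n$ is tight.

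\textsl{Step 1: Scores are asymptotically independent of $\W$.} This is a local version of Basu's theorem. For $h\in C_c^\infty(0,1)$ let
\[
 \psi_r:=(\beta_rh)'/\beta_r, \qquad S_n:=n^{-1/2}\sum_{i=1}^n\psi_{R_i}(X_i) .
\]
The summands are bounded and centered. For fixed $\theta\in\mathbb{R}$ and large $n$, the function $F_n(u):=u+\theta h(u)/\sqrt n$ is a distribution function. Its likelihood ratio with respect to $F$ is
\[
 L_n \ = \ \prod_{i=1}^n\beta_{R_i}(F_n(X_i))F_n'(X_i)\big/\beta_{R_i}(X_i) .
\]
As $q=-\sum_r\pi_r\beta_r(\log\beta_r)''$, Taylor's formula and the law of large numbers give
\begin{equation}
\label{eq:lan}
 \log L_n \ = \ \theta S_n-\theta^2I(h)/2+o_p(1) ,
\end{equation}
with a uniformly bounded remainder. Moreover, $\Ex e^{2\theta S_n}=O(1)$ by Hoeffding's lemma. Thus $\Ex|L_n-e^{\theta S_n-\theta^2I(h)/2}|\to0$. But $\Ex(L_n\,|\,\W)=1$, because $\W$ has the same distribution under $F_n$ and $F$. Hence
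\[
 \Ex(e^{\theta S_n}\,|\,\W) \ \to_p \ e^{\theta^2I(h)/2} .
\]
Passing to subsequences along which this holds almost surely for all rational $\theta$, we see that $\LL(S_n\,|\,\W)$ converges weakly in probability to $\mathcal{N}(0,I(h))$.

\textsl{Step 2: Linear functionals of $\Q_n$.} The statistic $\widehat S_n:=n^{-1/2}\sum_y\psi_{W_y}(t_{ny})$ is a function of $\W$. We expand it in the manner of Chernoff and Savage (1958). By \eqref{eq:grid} and tightness of $\Q_n$,
\[
 \widehat S_n-S_n \ = \ \frac1n\sum_{i=1}^n\psi_{R_i}'(X_i)\,\Q_n(X_i)+o_p(1) .
\]
For fixed $z\in\CC$ in place of $\Q_n$, the average converges in probability to $\int z\sum_r\pi_r\beta_r\psi_r'$. This holds uniformly on compact sets of functions $z$, because the average is Lipschitz in $z$. Since $\sum_r\pi_r\beta_r\psi_r'=(gh')'-qh=-Ah$, we obtain
\[
 \int_0^1\Q_n\,Ah\,du \ = \ S_n-\widehat S_n+o_p(1) .
\]
By Step 1, the random measure $\mu_n:=\LL(\Q_n\,|\,\W)$ on $\CC$ therefore satisfies
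\begin{equation}
\label{eq:cf}
 \Bigl|\int\exp\Bigl(i\int_0^1z\,Ah\,du\Bigr)\mu_n(dz)\Bigr|^2 \ \to_p \ e^{-I(h)} .
\end{equation}

\textsl{Step 3: Identification of the limit.} The functionals $z\mapsto\int z\,Ah$ with $h\in C_c^\infty(0,1)$ separate the points of $\CC$. Indeed, if they all vanish at $z$, then $z$ is a weak and hence classical solution of $(gz')'=qz$ on $(0,1)$. As $q>0$, it has no positive maximum and no negative minimum, so $z\equiv0$. Consequently a Borel probability measure on $\CC$ is determined by its characteristic function on this linear space of functionals. By the reproducing property, $\int\V^{\rm C}Ah$ has variance $I(h)$.

The mean measures of the $\mu_n$ are tight, so the distributions of the $\mu_n$ are tight as well. Let $\mu$ be a subsequential limit in distribution. Almost surely, the left-hand side of \eqref{eq:cf} with $\mu$ in place of $\mu_n$ equals $e^{-I(h)}$ for a countable dense set of functions $h$, and then for all $h$. Thus the difference of two independent draws from $\mu$ is distributed as $\sqrt2\,\V^{\rm C}$. By Cram\'er's decomposition theorem, $\mu$ is Gaussian with covariance $K^{\rm C}$. So it is a translate of $\LL(\V^{\rm C})$ by an element of $\CC$.

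The Prokhorov distance from $\mu_n$ to the set of all such translates therefore tends to zero in probability. That is, there are $\eta_n=\eta_n(\W)\in\CC$ such that $\LL(\Q_n-\eta_n\,|\,\W)$ converges to $\LL(\V^{\rm C})$ in probability. The sequence $(\eta_n)_n$ is tight, being a difference of tight sequences.

\textsl{Step 4: Conclusion.} It follows that for fixed $\gamma\in(0,1)$, the conditional $\gamma$-quantile of $U_y=t_{ny}-n^{-1/2}\Q_n(t_{ny})$ is
\begin{equation}
\label{eq:quantile}
 t_{ny}+n^{-1/2}\Bigl(-\eta_n(t_{ny})+\Phi^{-1}(\gamma)\sqrt{K^{\rm C}(t_{ny})}+o_p(1)\Bigr) ,
\end{equation}
uniformly in $0\le y\le n+1$. With $\gamma=1/2$ and tightness of $\eta_n$ we get $\D_n^{\rm C}=\Q_n-\eta_n+o_p(1)$, which proves the first claim. We also get $c_0=o_p(n^{-1/2})$, and then \eqref{eq:grid} yields \eqref{eq:polygon} for ${\rm Z}={\rm C}$.

Finally, $\D_n^{\rm Z}-\D_n^{\rm C}$ is tight and a function of $\W$. By the first claim, any subsequential limit of $(\D_n^{\rm C},\D_n^{\rm Z}-\D_n^{\rm C})$ has independent components. Their sum is distributed as $\V^{\rm Z}$, so dividing characteristic functions identifies the second component.
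\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:eff}]
The expansion in (a) follows from \eqref{eq:grid} and \eqref{eq:quantile}. Together with Theorem~\ref{thm:clt} it shows that the conditional bounds attain the stated limit. For general $\tilde b_n$, choose $h\in C_c^\infty(0,1)$ with $h(F(x))=\Delta$. Under $F+h\circ F/\sqrt n$ the event in question has probability at most $\alpha$. By \eqref{eq:lan}, Step~1 and the Neyman--Pearson lemma, its probability under $F$ is at most $\Phi(I(h)^{1/2}-z_\alpha)+o(1)$. The infimum of $I(h)$ over these $h$ is $\Delta^2/K^{\rm C}(F(x))$.

As to (b), the distribution function of the Gaussian norm $\|\V^{\rm C}\|_\infty$ is continuous and strictly increasing on $[0,\infty)$. So Theorem~\ref{thm:clt} gives the first limit and $\limsup_n\sqrt n\,\kappa^*\le\kappa_\alpha^{\rm C}$. For any $c=c(\W)$ we have $\sqrt nD(c,\U)\ge\|\D_n^{\rm C}+z\|_\infty$ with some $z=z(\W)\in\CC$. If $\delta_n$ is the Prokhorov distance in Theorem~\ref{thm:clt}, Anderson's inequality yields
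\[
 \max_c\Pr\bigl(\sqrt nD(c,\U)\le\kappa\,\big|\,\W\bigr) \ \le \ \Pr\bigl(\|\V^{\rm C}\|_\infty\le\kappa+\delta_n\,\big|\,\W\bigr)+\delta_n ,
\]
with $\V^{\rm C}$ independent of $\W$. Hence $\liminf_n\sqrt n\,\kappa^*\ge\kappa^{\rm C}_\alpha$.

For (c), integration by parts shows that $I(h)=\sum_r\pi_r\int\psi_r^2\beta_r$, first for $h\in C_c^\infty(0,1)$ and then by approximation on $H_0^1(0,1)$. By the Cauchy--Schwarz inequality,
\[
 \beta_r(t)^2h(t)^2=\Bigl(\int\bigl(1_{[0,t]}-B_r(t)\bigr)\psi_r\beta_r\Bigr)^2\le B_r(t)(1-B_r(t))\int\psi_r^2\beta_r .
\]
Hence $h(t)^2\le K^{\rm L}(t)I(h)$. Equality with $h(t)\ne0$ would force $\psi_1$ and $\psi_k$ to be constant on $(0,t)$. There $h$ would be proportional both to $B_k(u)/\beta_k(u)=u/k$ and to
\[
 B_1(u)/\beta_1(u) \ = \ \bigl((1-u)^{1-k}-(1-u)\bigr)/k ,
\]
which is impossible for $k\ge2$. The maximum defining $K^{\rm C}(t)$ is attained, so $K^{\rm C}(t)<K^{\rm L}(t)\le K^{\rm Z}(t)$.

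In particular $\|\mathbb{A}^{\rm Z}\|_\infty$ is unbounded. Now $\Pr(\|\V^{\rm C}+z\|_\infty\le\kappa_\alpha^{\rm C})$ is at most $1-\alpha$ for all $z\in\CC$ and tends to zero as $\|z\|_\infty\to\infty$. Averaging over $z=\mathbb{A}^{\rm Z}$ gives $\kappa_\alpha^{\rm Z}>\kappa^{\rm C}_\alpha$.

For the last claim it suffices to consider large $k$. Let $t=1/k$, $\pi_1+\pi_k=1$ and $\pi_1=\pi_kt^{k-2}$. Then $1/K^{\rm L}(t)=O(\pi_1k^2)$ and
\[
 g(u) \ = \ \pi_1k\bigl((1-u)^{k-1}+t^{2-k}u^{k-1}\bigr) .
\]
The Cauchy--Schwarz inequality gives $K^{\rm C}(t)\le\int_t^1g^{-1}du$. Keep only the first summand of $g$ to the left of $tk^{1/(k-2)}$, and only the second one to the right. This yields $K^{\rm C}(t)=O(\log k/(\pi_1k^3))$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:finite}]
We couple the finite and the continuous experiment, using the standard correspondence between linear extensions and the order polytope (Stanley 1981). Take $M$ slots, of which $nk$ form the $n$ groups, and attach independent uniform variables $\xi_1,\ldots,\xi_M$ to them. Put the $j$-th smallest population unit into the slot carrying $\xi_{(j)}$. The units in the groups then form a sample without replacement. The $\xi$'s in the groups form a sample from the uniform distribution, with the same pattern $\W$.

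Let $J_y$ be the population rank of $X_{(y)}$. In the uniform experiment $U_y=\xi_{(J_y)}$, and $(\xi_{(j)})_j$ is independent of $(\W,J_1,\ldots,J_n)$. Put $p:=F(x)$, $m:=Mp$ and $T:=\#\{j:\xi_j\le p\}\sim\Bin(M,m/M)$. Then for $0\le y<n$,
\begin{equation}
\label{eq:coupling}
 \{n\Fhat(x)\le y\}=\{J_{y+1}>m\}, \qquad \{U_{y+1}>p\}=\{J_{y+1}>T\} .
\end{equation}

Split the event $\{\W=w\}$ according to the order of the slots within each group and the order of the $n$ measured slots. Each part consists of the linear extensions of a partial order on the $M$ slots. This order is generated by $n$ chains of $k$ elements, where the $w_y$-th element of the $y$-th chain precedes the $w_{y+1}$-th element of the next one, and it has $M-nk$ further isolated points. Up to isomorphism it is the same for all parts. By Proposition~\ref{prop:known}(a), the distribution function of $J_{y+1}$, given $\W=w$, is log-concave.

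If the upper bound can fail at all, it fails exactly when $n\Fhat(x)\le y$, for some $y$ with $G_{w,p}(y)<\alpha$. By \eqref{eq:coupling} and Lemma~\ref{lem:smooth}, this has conditional probability less than $-\log(1-\alpha)$. Reversing the order of the population gives the claim for the lower bound.

For sharpness let all $R_i=k$, $m=M-1$ and $nk/M\to s'\in(0,-\log(1-\alpha))$ as $M\to\infty$. Then
\[
 G_{w,p}(n-1) \ = \ 1-(1-1/M)^{nk} \ \to \ 1-e^{-s'} \ < \ \alpha .
\]
So eventually the upper bound fails whenever the largest unit is sampled, which has probability $nk/M\to s'$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fpc}]
We use the same coupling. By \eqref{eq:coupling} and Proposition~\ref{prop:known}(b),
\[
 G_{\Nn,p}(y) \ \ge \ \Pr(J_{y+1}>m)\Pr(T\le m) \ \ge \ \Pr(n\Fhat(x)\le y)/2 ,
\]
which proves the first claim. For sharpness take two groups of sizes $1$ and $M-1$, with $R_2=m+1$ and $m/M\to p_0\in(1-2\alpha,1)$. The nominal probability of $\Fhat(x)=0$ tends to $(1-p_0)/2<\alpha$, while its true probability tends to $1-p_0$.

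For bands, condition on $\W$ and the $J_y$, and suppose that the band fails at some $x$. Let $y=n\Fhat(x)$. If $p>c_y+\kappa$, then $T\le m$ implies $U_{y+1}\ge p$. If $p<c_y-\kappa$, then $T\ge m$ implies $U_y\le p$. In either case $D(c,\U)>\kappa$ with conditional probability at least $1/2$.

As to (b), let $\widetilde\D_n^{\rm Z}$ and $\D_n^{\rm Z}$ be the error processes in the finite and the uniform experiment. Let $\mathbb{B}_M$ be the polygon with $\mathbb{B}_M(0)=0$ and $\mathbb{B}_M(j/M)=\sqrt M(j/M-\xi_{(j)})$. It is independent of $\widetilde\D_n^{\rm Z}$ and converges in distribution to a Brownian bridge. Together with \eqref{eq:grid} this gives $\max_y|J_y/M-t_{ny}|\to_p0$, whence
\[
 \D_n^{\rm Z} \ = \ \widetilde\D_n^{\rm Z}+\sqrt f\,\mathbb{B}_M+o_p(1) .
\]
Thus $\widetilde\D_n^{\rm Z}$ is tight, and dividing characteristic functions identifies its limit.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:smooth}]
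We may assume that $0<m<M$, since otherwise $T\equiv m$. Put
\[
 s:=-\log(1-\alpha), \qquad a:=-\log(1-s)\le0.112, \qquad H(j):=\Pr(J\le j) .
\]
By assumption $H(m)\le e^{-a}$. If $H(m)=0$, then $\Pr(J>T)\ge\Pr(T\le m)\ge1/2$. Otherwise log-concavity gives $H(j)\le e^{-a+\lambda(j-m)}$ for all $j$, with $\lambda=\log(H(m+1)/H(m))\ge0$. Hence
\[
 \Pr(J>T) \ \ge \ \Psi(\lambda):=\Ex\phi(a+\lambda Z), \qquad \phi(v):=1-e^{-v_+}, \quad Z:=m-T .
\]
We show that $\Psi(\lambda)\ge\alpha$ for all $\lambda\ge0$. As $Z$ is integer-valued, $\Psi$ is nondecreasing on $[a,\infty)$. So let $\lambda\le a$.

Write $m':=M-m$, $\sigma^2:=\mathrm{Var}(Z)=mm'/M$ and $\tau:=\lambda\sigma/a$. Note that $Z+m'\sim\Bin(M,m'/M)$. For integers $z$, a telescoping sum gives
\[
 \nu(z) \ := \ \Ex\bigl(Z1_{[Z>z]}\bigr) \ = \ \sigma^2\Pr\bigl(\Bin(M-1,m'/M)=m'+z\bigr) .
\]
In particular $\sum_z\nu(z)=\sigma^2$, and by Proposition~\ref{prop:known}(b),
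\begin{equation}
\label{eq:nu}
 \nu(-1)=\nu(0)=\Ex Z_+=\sigma^2\Pr(Z=0) \ \ge \ \sigma/\sqrt8 .
\end{equation}

\textsl{Case 1: $m'=1$ or $\tau\le0.95$.} Since $1-\Psi(\lambda)\le e^{-a}\Ex e^{-\lambda Z}$, it suffices to show that
\[
 \log\Ex e^{-\lambda Z} \ \le \ a-s \ = \ a-1+e^{-a} .
\]
If $m'=1$, the left-hand side is at most $\lambda-1+e^{-\lambda}$, which is increasing in $\lambda$. If $\tau\le0.95$, then $\tau\le1-a/3$, and by Bennett's bound the left-hand side is at most
\[
 \sigma^2(e^\lambda-1-\lambda) \ \le \ \frac{a^2\tau^2}{2(1-a/3)} \ \le \ \frac{a^2}2-\frac{a^3}6 \ \le \ a-1+e^{-a} .
\]

\textsl{Case 2: $\tau\ge2.5$.} From $\Pr(Z<0)\le1/2$ and \eqref{eq:nu} we get $\Ex Z_-^2\ge2(\Ex Z_-)^2\ge\sigma^2/4$. So $V:=\lambda Z_+$ satisfies $\Ex V\ge a\tau/\sqrt8$ and $\Ex V^2\le3a^2\tau^2/4$. By the Cauchy--Schwarz inequality,
\[
 \Ex\phi(V) \ \ge \ \Ex\frac V{1+V} \ \ge \ \frac{(\Ex V)^2}{\Ex V+\Ex V^2} \ \ge \ \frac{a\tau}{\sqrt8+6a\tau} \ \ge \ 0.55\,a .
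\]
On $\{Z\ge0\}$ we have $\phi(a+\lambda Z)=s+e^{-a}\phi(V)$. Also $ae^{-a}=sa/(e^a-1)\ge0.94\,s$. Hence
\[
 \Psi(\lambda) \ \ge \ s/2+0.55\cdot0.94\,s \ \ge \ s \ \ge \ \alpha .
\]

\textsl{Case 3: $m'\ge2$ and $0.95<\tau<2.5$.} The left endpoint of this range of $\lambda$ is covered by Case~1, and $\Psi$ is continuous. So it suffices to show that $\Psi'(\lambda)\ge0$ whenever $a/\lambda=\sigma/\tau$ is not an integer. Let $d:=\lfloor\sigma/\tau\rfloor\ge1$. Since $z\Pr(Z=z)=\nu(z-1)-\nu(z)$, summation by parts gives
\begin{align*}
 e^a\Psi'(\lambda) \ &= \ e^{\lambda d}\nu(-d-1)-(1-e^{-\lambda})\sum_{z\ge-d}e^{-\lambda z}\nu(z) \\
 &\ge \ e^{\lambda d}\bigl(\nu(-d-1)-a\tau\sigma\bigr) .
\end{align*}
In view of \eqref{eq:nu} and $\sqrt8\,a\le0.317$, it remains to verify that
\begin{equation}
\label{eq:ratio}
 \varrho \ := \ \frac{\nu(-d-1)}{\nu(-1)} \ = \ \prod_{i=1}^d\frac{1-i/m'}{1+i/m} \ \ge \ 0.317\,\tau .
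\end{equation}
Here $1/m+1/m'=\sigma^{-2}<(d\tau)^{-2}$.

If $d=1$, then $\varrho\ge(1-v)/(1+\tau^{-2}-v)$ with $v:=1/m'\le\min(1/2,\tau^{-2})$. This expression is decreasing in $v$, so $\varrho$ is bounded from below by both
\[
 \varrho_1(\tau):=\frac{\tau^2}{\tau^2+2} \qquad\text{and}\qquad \varrho_2(\tau):=1-\tau^{-2} .
\]
If $d\ge2$, then
\begin{align*}
 \varrho \ \ge \ \prod_{i=1}^d\Bigl(1-\frac i{d^2\tau^2}\Bigr) \ &\ge \ \Bigl(1-\frac1{d\tau^2}\Bigr)\Bigl(1-\frac{1-1/d}{2\tau^2}\Bigr) \\
 &\ge \ \Bigl(1-\frac1{2\tau^2}\Bigr)\Bigl(1-\frac1{4\tau^2}\Bigr) \ =: \ \varrho_3(\tau) ,
\end{align*}
where the last step uses concavity in $1/d\in[0,1/2]$. Each function $\log(\varrho_j(\tau)/\tau)$ is concave in $\log\tau$, so only endpoints have to be checked. Rounded down, the values of $\varrho_j(\tau)/\tau$ are
\[
 \begin{array}{c|ccc}
 \tau & 0.95 & \sqrt2 & 2.5 \\ \hline
 j=1 & 0.327 & 0.353 & \\
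 j=2 & & 0.353 & 0.336 \\
 j=3 & 0.339 & & 0.353
 \end{array}
\]
All of them exceed $0.317$, which proves \eqref{eq:ratio}.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aggarwal, O.P. (1955). Some minimax invariant procedures for estimating a cumulative distribution function. \textsl{Ann. Math. Statist.} \textbf{26}.

Balakrishnan, N. and Li, T. (2006). Confidence intervals for quantiles and tolerance intervals based on ordered ranked set samples. \textsl{Ann. Inst. Statist. Math.} \textbf{58}.

Chen, Z. (2001). Non-parametric inferences based on general unbalanced ranked-set samples. \textsl{J. Nonparametr. Stat.} \textbf{13}.

Chernoff, H. and Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \textsl{Ann. Math. Statist.} \textbf{29}.

Deshpande, J.V., Frey, J. and Ozturk, O. (2006). Nonparametric ranked-set sampling confidence intervals for quantiles of a finite population. \textsl{Environ. Ecol. Stat.} \textbf{13}.

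D\"umbgen, L. and Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. \textsl{Ann. Inst. Statist. Math.} \textbf{72}. Numbering as in arXiv:1304.6950, version of July 2018.

Fisher, R.A. (1934). Two new properties of mathematical likelihood. \textsl{Proc. Roy. Soc. London A} \textbf{144}.

Frey, J. (2007). A note on a probability involving independent order statistics. \textsl{J. Stat. Comput. Simul.} \textbf{77}.

Frey, J., Ozturk, O. and Deshpande, J.V. (2007). Nonparametric tests for perfect judgment rankings. \textsl{J. Amer. Statist. Assoc.} \textbf{102}.

Frey, J. and Zhang, Y. (2019). Improved exact confidence intervals for a proportion using ranked-set sampling. \textsl{J. Korean Statist. Soc.} \textbf{48}.

Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. \textsl{Ann. Statist.} \textbf{25}.

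Jafari Jozani, M., Leblanc, A. and Marchand, \'E. (2014). On continuous distribution functions, minimax and best invariant estimators, and integrated balanced loss functions. \textsl{Canad. J. Statist.} \textbf{42}. arXiv:1308.1815.

Jogdeo, K. and Samuels, S.M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \textsl{Ann. Math. Statist.} \textbf{39}.

Kvam, P.H. and Samaniego, F.J. (1994). Nonparametric maximum likelihood estimation based on ranked set samples. \textsl{J. Amer. Statist. Assoc.} \textbf{89}.

MacEachern, S.N., Stasny, E.A. and Wolfe, D.A. (2004). Judgement post-stratification with imprecise rankings. \textsl{Biometrics} \textbf{60}.

MacWilliams, F.J. and Sloane, N.J.A. (1977). \textsl{The Theory of Error-Correcting Codes.} North-Holland.

McIntyre, G.A. (1952). A method for unbiased selective sampling, using ranked sets. \textsl{Austral. J. Agric. Res.} \textbf{3}.

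Patil, G.P., Sinha, A.K. and Taillie, C. (1995). Finite population corrections for ranked set sampling. \textsl{Ann. Inst. Statist. Math.} \textbf{47}.

Pitman, E.J.G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \textsl{Biometrika} \textbf{30}.

Stanley, R.P. (1981). Two combinatorial applications of the Aleksandrov--Fenchel inequalities. \textsl{J. Combin. Theory A} \textbf{31}.

Stokes, S.L. and Sager, T.W. (1988). Characterization of a ranked-set sample with application to estimating distribution functions. \textsl{J. Amer. Statist. Assoc.} \textbf{83}.

Terpstra, J.T. and Miller, Z.A. (2006). Exact inference for a population proportion based on a ranked set sample. \textsl{Comm. Statist. Simulation Comput.} \textbf{35}.

Uhlmann, W. (1966). Vergleich der hypergeometrischen mit der Binomial-Verteilung. \textsl{Metrika} \textbf{10}.

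Yao, A.C. (1981). Should tables be sorted? \textsl{J. ACM} \textbf{28}.

Yu, Q. and Chow, M. (1991). Minimaxity of the empirical distribution function in invariant estimation. \textsl{Ann. Statist.} \textbf{19}.

Yu, Q. and Phadia, E. (1992). Minimaxity of the best invariant estimator of a distribution function under the Kolmogorov--Smirnov loss. \textsl{Ann. Statist.} \textbf{20}.

\endgroup
\end{document}
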